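# On the Tails, Moments and Acceleration of the Randomized Midpoint Sampling Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lowering the friction allows the randomized midpoint method of [SL19] to depend sublinearly on the condition number $\kappa$. We ask how many moments its stationary distribution then has. For the underdamped chain with step-size $h$ and friction $\beta$, we show that the $p$-th moment is finite for all strongly convex, $M$-smooth potentials exactly when $\beta\gtrsim hM\min\{1,ph^2M\}$, up to a universal constant. Consequently, the best relaxation time on Gaussian targets that is compatible with $p\ge2$ moments has order $\kappa^{2/3}\min\{p,\kappa\}^{1/3}$, so acceleration forces heavy tails. Next, we compute the tail index for small step-sizes, for Gaussian targets and their log-Lipschitz perturbations. The tails turn from sub-Gaussian to polynomial at $\beta=(2/\pi)hM$, and far below this friction the index is asymptotically $1+24\beta/(h^3M^2)$. These results determine which polynomial test functions obey a central limit theorem. We also show that, at low friction, the Rényi divergence of the iterates becomes infinite before the chain has mixed.

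## 1 Introduction

A standard way to estimate
$$\mathbb E_\pi[\varphi(x)],\qquad \pi(x)\propto e^{-f(x)},\quad x\in\mathbb R^d,$$
is to average $\varphi$ along a discretized Langevin diffusion. With a constant step-size $h$, the average is governed by the stationary distribution $\pi_h$ of the discrete chain. Test functions such as posterior means and variances are unbounded, so their analysis rests on the moments of $\pi_h$. A law of large numbers needs $\varphi\in L^1(\pi_h)$, and the usual confidence intervals need $\varphi\in L^2(\pi_h)$. When $f$ is strongly convex, $\pi$ is sub-Gaussian, and one might expect $\pi_h$ to be so as well.

The randomized midpoint method [SL19] evaluates the gradient at a uniformly random time within each step. He, Balasubramanian and Erdogdu [HBE20] initiated the study of its stationary distribution. They proved ergodicity for small step-sizes (at high friction, in the underdamped case), bounded the bias, and obtained central limit theorems (CLTs) for decreasing step-sizes. Sharper Wasserstein bounds for the method and its Poisson variant appear in [YKD24, SN25]. Chen, Chewi, Lu and Zhang [CCLZ26] observed that for Gaussian targets $\pi_h$ is a Gaussian scale mixture, and deduced lower bounds in the dimension, also at high friction.

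Low friction has since become important. Altschuler, Chewi and Zhang [ACZ25] used it, with a double midpoint variant, to obtain a $\kappa^{5/6}$ guarantee in Kullback–Leibler (KL) divergence. In contrast, Bou-Rabee [Bou26] showed that no fixed tuning of the standard deterministic splittings accelerates over the whole strongly convex class. To our knowledge, the tails of $\pi_h$ have not been examined in either friction regime.

In this paper we show that these tails can be polynomial even when $\pi$ is Gaussian. The randomness of the midpoint perturbs the energy in proportion to its current value. The perturbation is centered to leading order, which explains the accuracy of the method. However, a rare run of midpoints in phase with the fastest oscillation multiplies the energy at every step, and only sufficient friction prevents this.

**Our Contributions.**

1. For the overdamped chain, we show that $hM=1$ is the exact threshold for sub-Gaussian tails over the class of potentials (Theorem 1).
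2. For the underdamped chain, we find the friction needed for $p$ finite moments, up to a universal constant, for all step-sizes and all $p\in[2,\infty]$ (Theorem 2). The condition involves neither the dimension nor the strong convexity parameter.
3. We deduce the optimal trade-off $\kappa^{2/3}\min\{p,\kappa\}^{1/3}$ between relaxation time and moments on Gaussian targets (Theorem 3).
4. We compute the small-step tail index with exact constants (Theorem 4), and derive its consequences for the CLT and for Rényi divergence (Corollary 1 and Proposition 1).

That random linear recursions can have power-law tails is due to Kesten [Kes73], and this has been applied to stochastic gradient descent in [HM21, GSZ21]. Stability regions of the randomized midpoint rule for scalar linear ODEs were studied in [BGMP21]. Our proofs also use three existing ideas: the Lyapunov function with a cross term from [MSH02], the splitting of the local error into mean and fluctuation from [SL19], and averaging over a fast angle, as in the theory of noisy oscillators [ADS97].

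### 1.1 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $p<\infty$, $\mathcal P_p$ is the set of distributions with a finite $p$-th moment, and $\mathcal P_\infty$ is the set of sub-Gaussian distributions. The *tail index* of $\mu$ is $\sup\{p:\mu\in\mathcal P_p\}$. A chain with kernel $P$ is *geometrically ergodic* if it has a unique stationary distribution, to which $P^n(w,\cdot)$ converges exponentially fast in total variation for every $w$. We use two assumptions, separately.

**Assumption 1.** $f\in\mathcal C^2(\mathbb R^d)$ and $mI_d\preceq D^2f\preceq MI_d$ for some $0<m\le M$. We set $\kappa=M/m$.

**Assumption 2.** $f\in\mathcal C^1(\mathbb R^d)$, and $\nabla f(x)-Qx$ is bounded for some positive definite matrix $Q$. Here $M$ denotes the largest eigenvalue of $Q$.

Assumption 2 covers Gaussian targets, logistic regression with a Gaussian prior, and full-rank linear regression with a Huber prior.

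## 2 Results for the Overdamped Langevin Diffusion

Each step uses a fresh Brownian motion $W$ and an independent $\alpha\sim U[0,1]$. For $dx=-\nabla f(x)dt+\sqrt2\,dW$, the update is
$$y=x_n-\alpha h\nabla f(x_n)+\sqrt2\,W_{\alpha h},\qquad x_{n+1}=x_n-h\nabla f(y)+\sqrt2\,W_h.\tag{RLMC}$$
Let $z_*\approx2.18$ be the root in $(1,\infty)$ of $(z^2-z+1)\log(z^2-z+1)+(z-1)\log(z-1)=z^2$.

**Theorem 1.**

(a) Under Assumption 1, if $hM<1$, then (RLMC) is geometrically ergodic and $\pi_h$ is sub-Gaussian.

(b) Let $d=1$, $f(x)=Mx^2/2$ and $z=hM\in(1,z_*)$. Then (RLMC) is geometrically ergodic and $\pi_h(|x|>t)\sim Ct^{-p}$ as $t\to\infty$. Here $C>0$, and $p$ is the positive root of
$$(z^2-z+1)^{p+1}+(z-1)^{p+1}=(p+1)z^2 .$$

In the overdamped case, heavy tails are therefore avoided by shrinking $h$ by a constant factor. In the underdamped case the price is a power of $\kappa$.

## 3 Results for the Underdamped Langevin Diffusion

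We now discretize $dx=v\,dt$, $dv=-\beta v\,dt-\nabla f(x)\,dt+\sqrt{2\beta}\,dW$. Let $\psi(t)=(1-e^{-\beta t})/\beta$, $\chi(t)=\int_0^t\psi$ and $\tau=\alpha h$. The update is
$$
\begin{aligned}
y&=x_n+\psi(\tau)v_n-\chi(\tau)\nabla f(x_n)+\sqrt{2\beta}\int_0^\tau\psi(\tau-t)\,dW_t,\\
x_{n+1}&=x_n+\psi(h)v_n-h\psi(h-\tau)\nabla f(y)+\sqrt{2\beta}\int_0^h\psi(h-t)\,dW_t,\\
v_{n+1}&=e^{-\beta h}v_n-he^{-\beta(h-\tau)}\nabla f(y)+\sqrt{2\beta}\int_0^he^{-\beta(h-t)}\,dW_t.
\end{aligned}\tag{RULMC}
$$
We denote its stationary distribution by $\nu_h$ and the position marginal by $\pi_h$. In [HBE20] the friction is $2$ and the inverse mass $u$ is free. Rescaling time and velocity turns that chain into (RULMC) with $\beta=2/\sqrt u$. The hypothesis $u<4/(2M-m)$ of their ergodicity theorem then reads $\beta^2>2M-m$.

### 3.1 Moments of the Markov Chain Generated by RULMC

For $p\in[2,\infty]$, define
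$$\beta_p=hM\min\{1,\;p\,h^2M\}.$$

**Theorem 2.** There is a universal constant $K\ge1$ such that the following holds for all $d\geq1$, $h,\beta>0$ and $p\in[2,\infty]$.

(a) Under Assumption 1, if $\beta\ge K\beta_p$, then (RULMC) is geometrically ergodic and $\nu_h\in\mathcal P_p$.

(b) Under Assumption 2, if $\beta\le\beta_p/K$, then no stationary distribution of (RULMC) has its position marginal in $\mathcal P_p$.

Gaussian targets satisfy both assumptions, so the condition in (a) is sharp up to the value of $K$. Taking $p=2$ extends the ergodicity theorem of [HBE20] to every friction above $2Kh^3M^2$.

### 3.2 Acceleration and Moments

When $\nu_h\in\mathcal P_2$, define the relaxation time, in steps, by
$$T_{\rm rel}=\frac1{(1-\varrho)_+},\qquad \varrho=\sup_w\limsup_{n\to\infty}W_2\big(P^n(w,\cdot),\nu_h\big)^{1/n}.$$

**Theorem 3.** Let $\pi$ be a Gaussian whose precision matrix has extreme eigenvalues $m$ and $M$. There are universal constants $c,C>0$ such that, for every $p\in[2,\infty]$,
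$$c\,\kappa^{2/3}\min\{p,\kappa\}^{1/3}\le\inf\big\{T_{\rm rel}:\ h,\beta>0,\ \nu_h\in\mathcal P_p\big\}\le C\,\kappa^{2/3}\min\{p,\kappa\}^{1/3}.$$
The upper bound is attained at $\beta=\sqrt m$ and $h\sqrt M=K^{-1}(\min\{p,\kappa\}\sqrt\kappa)^{-1/3}$.

**Remark 1.** If $T_{\rm rel}<c\kappa$, the tail index is at most $T_{\rm rel}^3/(c^3\kappa^2)$. For example, a relaxation time of order $\kappa^{5/6}$ leaves $O(\sqrt\kappa)$ moments. A finite variance rules out anything faster than order $\kappa^{2/3}$.

### 3.3 The Tail Index and the CLT

Define
$$G(s)=\frac1{2\pi}\int_0^{2\pi}L(s\cos\phi)\,d\phi,\qquad L(t)=\log\frac{\sinh t}{t}.$$
The function $L$ is even, strictly convex and $1$-Lipschitz, with $L(t)=t^2/6+O(t^4)$ at zero and $L(t)\sim|t|$ at infinity. Hence $G(s)/s$ increases strictly from $0$ to $2/\pi$. Let $\sigma:(0,2/\pi)\to(0,\infty)$ be its inverse, so that $\sigma(\theta)=12\theta+O(\theta^3)$.

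**Theorem 4.** Let $f$ satisfy Assumption 2, and set $z=h\sqrt M$ and $\theta=\beta/(hM)$. For every $\varepsilon\in(0,1/2)$ there is $z_0>0$, depending only on $\varepsilon$, such that for $z\le z_0$ the chain (RULMC) is geometrically ergodic at every friction, and the following hold.

(a) If $\theta\ge2/\pi+\varepsilon$, then $\nu_h$ is sub-Gaussian.

(b) If $\theta\le2/\pi-\varepsilon$, then the tail index $p_*$ of $\pi_h$ satisfies
$$(1-\varepsilon)\bar p\le p_*\le(1+\varepsilon)\bar p,\qquad \bar p=1+\frac{2\sigma(\theta)}{z^2}.$$

(c) If in (b) the target is a one-dimensional Gaussian, then $\pi_h(|x|>t)\sim Ct^{-p_*}$ with $C>0$.

In particular, as $z$ and $\theta$ tend to zero in any manner,
$$p_*\sim1+\frac{24\beta}{h^3M^2}.$$
Removing the friction thus leaves the chain ergodic, but drives its tail index close to that of a Cauchy distribution.

**Corollary 1.** In the setting of Theorem 4(b), let $\varphi(x)=|x|^k$ with $k>0$, and let $\bar\varphi_n=\frac1n\sum_{j<n}\varphi(x_j)$.

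(i) If $k<p_*/2$, then $\sqrt n(\bar\varphi_n-\pi_h(\varphi))$ converges to a centered normal distribution.

(ii) If $p_*/2<k<p_*$, then $\bar\varphi_n\to\pi_h(\varphi)$ almost surely, but $\sqrt n(\bar\varphi_n-\pi_h(\varphi))$ is not tight.

(iii) If $k>p_*$, then $\bar\varphi_n\to\infty$ almost surely.

The loss of light tails is already visible after finitely many steps.

**Proposition 1.** There are universal constants $z_0,C>0$ with the following property. Let $\pi$ be Gaussian, let $z\le z_0$ and $\theta\le1/4$ in the notation of Theorem 4, and let $q>1$. For every initial distribution and every
$$n\ge\frac{C}{z^2}\log\frac{q}{(q-1)\beta h},$$
the order-$q$ Rényi divergence of the law of $x_n$ from $\pi$ is infinite.

**Remark 2.** Take $\beta=\sqrt m$ and $h\sqrt M=\kappa^{-a}$ with $0<a<1/2$, and let $\kappa\to\infty$. Then $p_*\sim1+24\kappa^{3a-1/2}$. The Rényi divergence is infinite after $O(\kappa^{2a}\log\kappa)$ steps, whereas relaxation needs at least order $\kappa^{a+1/2}$ steps, by (8) below. In this regime, KL guarantees for the unmodified chain cannot be strengthened to Rényi guarantees of the kind used for warm starts in [AC24]. Remark 3 extends Proposition 1 to the variant of [ACZ25].

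## 4 Discussion

On Gaussian targets, deterministic splittings have Gaussian stationary distributions and can relax in order $\sqrt\kappa$ steps, but on other potentials they can be trapped by cycles [Bou26]. The randomized midpoint method behaves differently. At the tuning of Theorem 3, its noise-free recursion converges at the accelerated rate for every potential satisfying Assumption 1 (Lemma 3). It pays for this with heavy tails, already on Gaussian targets.

Our results have three limitations. The constant $2/\pi$ is proved under Assumption 2, and we do not identify the best constant over Assumption 1. The upper bound on $T_{\rm rel}$ is for Gaussian targets. Finally, heavy tails come from rare events, so they do not contradict guarantees in KL divergence or total variation, and our lower bounds do not apply to a chain that is clipped or restarted on those events.

## 5 Additional Notations and Preliminary Lemmas

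The state is $w=x$ for (RLMC) and $w=(x,v)$ for (RULMC). We write $\Phi_\alpha$ for one step with $W$ set to zero. Let $\zeta_n$ be the sum of the norms of the Brownian terms in step $n$. These variables are i.i.d., with $\|\zeta_n\|_{L^p}\le C\sqrt p$ for $p\ge1$. In this section, constants may depend on $f,d,h,\beta$.

**Lemma 1.** The following hold for both chains.

(i) For any two balls, there is $c>0$ such that $P(w,\cdot)$ dominates $c$ times Lebesgue measure on the second ball, for all $w$ in the first.

(ii) Suppose $U\ge1$ is continuous, tends to infinity, and satisfies $PU\le\rho U+C$ with $\rho<1$. Then the chain is geometrically ergodic, $U$ is integrable at stationarity, and the CLT holds for every $\varphi$ with $\varphi^2\le CU$.

(iii) Let Assumption 1 hold. Suppose $V^{1/2}$ is Lipschitz and comparable to $|w|$, and $\|V(\Phi_\alpha w)^{1/2}\|_{L^p}\le\rho V(w)^{1/2}$ for some $\rho<1$ and $p\in[2,\infty]$. Then the chain is geometrically ergodic, with stationary distribution in $\mathcal P_p$.

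*Proof.* Given $\alpha$ and $W$ on $[0,\alpha h]$, the next state is Gaussian. On the event $\alpha\le1/2$, its covariance is uniformly nondegenerate. If also $w$ and the earlier noise are bounded, its mean is bounded. This proves (i). The chain is therefore irreducible and aperiodic, and balls are small sets, so (ii) is [MT12, Theorems 14.3.7, 15.0.1 and 17.0.1].

For (iii), the Lipschitz gradient gives $|w_1-\Phi_\alpha w_0|\le C\zeta_1$. Hence, for every finite $p'\in[2,p]$,
$$\|V(w_1)^{1/2}\|_{L^{p'}}\le\rho V(w_0)^{1/2}+C\sqrt{p'}.$$
So (ii) applies to $U=1+V^{p'/2}$, and at stationarity $\|V^{1/2}\|_{L^{p'}}\le C\sqrt{p'}/(1-\rho)$. ∎

Under Assumption 2, work in an eigenbasis of $Q$. For an eigenvalue $\lambda$, call $(X,v)=(\sqrt\lambda\,x_i,v_i)$ the corresponding *mode* of (RULMC), and put
$$z=h\sqrt\lambda,\qquad b=\beta h,\qquad \theta=b/z^2,\qquad \psi_b(t)=\frac{1-e^{-bt}}b,\qquad\chi_b(t)=\int_0^t\psi_b.$$
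Each mode satisfies
$$w_n=A(\alpha_n)w_{n-1}+B_n,\qquad|B_n|\le C(1+\zeta_n),\tag{1}$$
where
$$A(\alpha)=\begin{pmatrix}1&z\psi_b(1)\\0&e^{-b}\end{pmatrix}-z\begin{pmatrix}z\psi_b(1-\alpha)\\e^{-b(1-\alpha)}\end{pmatrix}\begin{pmatrix}1-z^2\chi_b(\alpha)&z\psi_b(\alpha)\end{pmatrix}.\tag{2}$$
For (RLMC), (1) holds with the scalar $A(\alpha)=1-h\lambda+\alpha h^2\lambda^2$. Define
$$\bar A=\mathbb EA,\qquad\Pi_n=A(\alpha_n)\cdots A(\alpha_1),\qquad\Lambda(p)=\lim_{n\to\infty}\frac1n\log\mathbb E\|\Pi_n\|^p.$$
The limit exists by submultiplicativity. The function $\Lambda$ is convex with $\Lambda(0)=0$, so $\Lambda(p)/p$ is nondecreasing.

**Lemma 2.** Let Assumption 2 hold and let $0<p<\infty$.

(i) If $\Lambda(p)<0$ for every mode, then Lemma 1(ii) holds with some $U\asymp1+|w|^p$.

(ii) If $\Lambda(p)>0$ for some mode, then no stationary distribution has its position marginal in $\mathcal P_p$.

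*Proof.* (i) Index the modes by $i$ and set $U_0(w)=\sum_i\sum_{n\ge0}\mathbb E|\Pi^i_nw^i|^p\asymp|w|^p$. The linear part of (1) lowers $U_0$ in expectation by $\sum_i|w^i|^p\ge\delta U_0(w)$, for some $\delta>0$. Since $|a+a'|^p\le(1+\delta)|a|^p+C_\delta|a'|^p$, we get $PU_0\le(1-\delta^2)U_0+C$. Take $U=1+U_0$.

(ii) Let $N(Y)=(\mathbb E|Y|^p)^{1/\max\{p,1\}}$, which obeys the triangle inequality, and let $a_n=N(\|\Pi_n\|)$. For some $\gamma>1$ we have $\gamma^{-n}a_n\to\infty$. So there are infinitely many $n$ with $a_j\le\gamma^{j-n}a_n$ for all $j\le n$. Unrolling (1), and using that $\zeta_k$ is independent of the later midpoints, we obtain for these $n$
$$N(w_n-\Pi_nw_0)\le C\sum_{j<n}a_j\le C'a_n,$$
whatever the initial distribution.

Start the chain uniformly on the centered ball of radius $R$. Then $N(\Pi_nw_0)\ge cR^{\min\{p,1\}}a_n$, so for large fixed $R$ the sequence $N(w_n)$ is unbounded. By Lemma 1(i), any stationary distribution dominates a multiple of this initial distribution. The mode therefore has an infinite $p$-th moment at stationarity.

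Finally, for (RULMC), $A_{12}(\alpha)$ is bounded away from zero for $\alpha$ near $0$. By the first row of (1), a finite stationary $p$-th moment for $X$ would give one for $v$ too, which is impossible. ∎

We use the following case of Kesten's theorem.

**Theorem A** ([GL16, Theorem C]). Let $(A_n,B_n)$ be i.i.d. in $GL_k(\mathbb R)\times\mathbb R^k$, and suppose that:

- $\|A\|$ is bounded, $\mathbb E\|A^{-1}\|^\delta<\infty$ for some $\delta>0$, and $B$ has all moments;
- the maps $w\mapsto Aw+B$ have no common fixed point;
- $\Lambda(p)<0$ for small $p>0$, and $\Lambda(p_*)=0$ for some $p_*>0$;
- if $k=1$, then $\log|A|$ is non-arithmetic;
- if $k=2$, then the semigroup generated by the support of $A$ preserves no finite union of lines and contains a matrix with a simple dominant eigenvalue.

Then the stationary solution of $w_n=A_nw_{n-1}+B_n$ satisfies $t^{p_*}\mathbb P(w/t\in\cdot)\to\mu$ as $t\to\infty$, on $\mu$-continuity sets bounded away from zero. The measure $\mu$ is nonzero and homogeneous, and $\mathbb E[A_\#\mu]=\mu$.

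## 6 Proofs for Section 2

From now on, under Assumption 1 we normalize $\min f=f(0)=0$. We then have
$$|\nabla f(y)|^2\le2Mf(y),\qquad y\cdot\nabla f(y)\ge\max\{f(y),\ m|y|^2,\ |\nabla f(y)|^2/M\}.\tag{3}$$

*Proof of Theorem 1.* (a) Let $g_0=\nabla f(x)$, $y=x-\alpha hg_0$ and $g=\nabla f(y)$. Since $|g-g_0|\le hM|g_0|$, we have $g_0\cdot g\ge0$. Also $|y|\ge(1-hM)|x|$. By (3),
$$|\Phi_\alpha x|^2=|x|^2-2h\,y\cdot g-2\alpha h^2g_0\cdot g+h^2|g|^2\le|x|^2-h\,y\cdot g\le\big(1-hm(1-hM)^2\big)|x|^2.$$
Apply Lemma 1(iii) with $p=\infty$.

(b) The multiplier $A$ is uniform on $[1-z,\,z^2-z+1]$. Therefore
$$\mathbb E|A|^p=\frac{(z^2-z+1)^{p+1}+(z-1)^{p+1}}{(p+1)z^2},$$
$$z^2\,\mathbb E\log|A|=(z^2-z+1)\log(z^2-z+1)+(z-1)\log(z-1)-z^2.$$
The last expression is convex in $z$, because its derivative $(2z-1)\log(z^2-z+1)+\log(z-1)$ is increasing. It equals $-1$ at $z=1$, so it is negative on $(1,z_*)$. Thus $\Lambda(p)<0$ for small $p$. Since $A>1$ with positive probability, $\Lambda$ has a unique positive root. Lemma 2(i) and Theorem A complete the proof. ∎

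## 7 Proofs for Section 3

### 7.1 A Lyapunov Function

**Lemma 3.** The following holds for every sufficiently large universal $K$. Let Assumption 1 hold, let $p\in[2,\infty]$ and $\beta\ge K\beta_p$, and put $r=h\min\{\beta,m/\beta\}$. Then there is $V$, with $V^{1/2}$ Lipschitz and comparable to $|w|$, such that
$$\|V(\Phi_\alpha w)^{1/2}\|_{L^p}\le e^{-r/20}V(w)^{1/2}\qquad\text{for all }w.$$

*Proof.* Rescale space and time so that $M=1$; this leaves $r$ and $b=\beta h$ unchanged. The hypothesis becomes $b\ge Kh^2\min\{1,ph^2\}$. All constants in this proof are universal. Write
$$g_0=\nabla f(x),\quad y=x+\psi(\tau)v-\chi(\tau)g_0,\quad g=\nabla f(y),\quad v_-=e^{-\beta\tau}v,\quad v_+=v_--hg.$$
The new state is $x'=x+\psi(\tau)v+\psi(h-\tau)v_+$ and $v'=e^{-\beta(h-\tau)}v_+$. With $\ell=x+v/\beta$ and $\eta=h/\beta$,
$$\ell'=\ell-\eta g,\qquad\ell=y+v_-/\beta+\chi(\tau)g_0.\tag{4}$$

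*Case $b<1$.* Here $h\le K^{-1/4}$ is small. Let
$$H=f(x)+\tfrac12|v|^2,\qquad V=f(x)+\tfrac14|v|^2+\tfrac{\beta^2}4|\ell|^2.$$
Then $H\le2V$ and $V\le(3/2+\beta^2/m)H$. The function $V^{1/2}$ is Lipschitz, since $f^{1/2}$ is by (3). From (4),
$$\beta^2(|\ell'|^2-|\ell|^2)=-2b\,y\cdot g-2b\chi(\tau)\,g_0\cdot g+|v_+|^2-|v_-|^2.$$
This gives the exact identity
$$V'-V=\mathcal E-\tfrac b2\,y\cdot g-\tfrac b2\chi(\tau)\,g_0\cdot g-\tfrac14\Big[(1-e^{-2b\alpha})|v|^2+(1-e^{-2b(1-\alpha)})|v_+|^2\Big],$$
where $\mathcal E=f(x')-f(x)-h\,v_-\cdot g+\frac12h^2|g|^2$.

The vectors $v,g_0,g$ are $O(\sqrt H)$. Hence the bracket equals $(1-e^{-2b})|v|^2+O(bhH)$, and $1-e^{-2b}\ge0.8b$. Also $\chi(\tau)\le h^2$, and $y\cdot g\ge f(y)\ge f(x)-ChH$.

Denote by $\circ$ the quantities computed with $\beta=0$. The vectors $y,g,x'$ differ from their frictionless versions by $O(bh\sqrt H)$, and $v_--v=O(b\sqrt H)$. So $\mathcal E=\mathcal E^\circ+O(bhH)$, where $\mathcal E^\circ=H(x'^\circ,v'^\circ)-H(x,v)$. For large $K$ we conclude that
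$$V'\le V-\tfrac b3H+\mathcal E^\circ.\tag{5}$$

To bound $\mathcal E^\circ$, let $(x(t),v(t))$ be the Hamiltonian flow from $(x,v)$, which conserves $H$. The error of the frictionless step is
$$e=\int_0^h\begin{pmatrix}h-t\\1\end{pmatrix}\nabla f(x(t))\,dt-h\begin{pmatrix}h-\tau\\1\end{pmatrix}g^\circ .$$
We have $|\nabla f(x(t))-g_0|\le Ch\sqrt H$, and consequently $|g^\circ-\nabla f(x(\tau))|\le|y^\circ-x(\tau)|\le Ch^3\sqrt H$. Replacing $g^\circ$ by $\nabla f(x(\tau))$ makes $e$ centered. Thus $|e|\le Ch^2\sqrt H$ and $|\mathbb Ee|\le Ch^4\sqrt H$. Since $\mathcal E^\circ=\nabla H(x(h),v(h))\cdot e+O(|e|^2)$,
$$|\mathcal E^\circ|\le Ch^2H,\qquad\mathbb E\mathcal E^\circ\le Ch^4H.$$

Let $p<\infty$ and $t=pH/(2V)\le p$. We bound $\log\mathbb Ee^{t\mathcal E^\circ/H}$ both trivially, by $Cth^2$, and by Hoeffding's lemma, by $Ctph^4$. Together with (5), this yields
$$\log\mathbb E(V'/V)^{p/2}\le t\Big(-\frac b3+Ch^2\min\{1,ph^2\}\Big)\le-\frac{tb}4\le-\frac{pr}{20}.$$
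The last step uses $bH/V\ge2r/5$. If $p=\infty$, the hypothesis holds for every finite exponent, and we let the exponent tend to infinity.

*Case $b\ge1$.* Here $\eta=h^2/b\le K^{-1/2}$ is small. Let $u=v/\beta$ and $V=|\ell|^2+|u|^2$. Since $\chi(\tau)\le\eta$, we have $|y-x|\le|u|+\eta|g_0|$, and so $|g_0|\le2(|g|+|u|)$. Also $|u'|\le e^{-1}|u|+\eta|g|$. By (4),
$$V'-V\le-2\eta\,y\cdot g+4\eta|u||g|+7\eta^2|g|^2-0.7|u|^2\le-2\eta\,y\cdot g+27\eta^2|g|^2-\tfrac12|u|^2.$$
For $\eta\le1/27$, (3) bounds this by $-\eta m(|y|^2+|u|^2)$. By (4) again, $V\le9(|y|^2+|u|^2)$. Hence $V'\le(1-\eta m/9)V$ for every $\alpha$, and $\eta m\ge r$. ∎

### 7.2 Moment Growth in a Single Mode

**Lemma 4.** Fix $\Theta>0$. There are $z_0,C>0$, depending only on $\Theta$, such that the following hold for $z\le z_0$, $\theta\le\Theta$, $p>0$ and $s=pz^2/2$.

(i) $|\Lambda(p)-G(s)+\theta s|\le Czs$.

(ii) If $s\le1$, then $\big|\Lambda(p)-\frac1{48}p(p-1)z^4+\frac12pb\big|\le Cp(p+1)z^4(z+s)$.

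(iii) For every sequence of midpoints, $\log\|\Pi_n\|\le nz^2(1/\pi-\theta/2+Cz)+Cz$.

*Proof.* Let $\xi=\alpha-1/2$, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $Z=\operatorname{diag}(1,-1)$. Expanding (2) gives
$$A=(1-z^2/2)I+zJ-b\operatorname{diag}(0,1)+z^2\xi Z+O(z^3).\tag{6}$$
For $e=(\cos\phi,\sin\phi)$, the vector $Ae$ therefore has angle $\phi-z+O(z^2)$, and
$$\log|Ae|=z^2(-\theta\sin^2\phi+\xi\cos2\phi)+O(z^3).$$

*Averaging.* Let $\phi_k$ be the angle of $\Pi_ke$. Let $F$ be $2\pi$-periodic and Lipschitz, with mean $\bar F$, and let $\Psi$ be a periodic primitive of $F-\bar F$. Then
$$\Psi(\phi_{k+1})-\Psi(\phi_k)=-z(F(\phi_k)-\bar F)+O(z^2\operatorname{Lip}F).$$
Summing, we get for every sequence of midpoints
$$\Big|\sum_{k<n}F(\phi_k)-n\bar F\Big|\le C\operatorname{Lip}F\cdot(nz+1/z).\tag{7}$$
Taking $F=-\theta\sin^2\phi+\frac12|\cos2\phi|$ proves (iii).

Let $m_p(\phi)=\mathbb E|Ae|^p$. The process $|\Pi_ne|^p/\prod_{k<n}m_p(\phi_k)$ is a martingale with mean one, and (7) controls its denominator on every path. Consequently,
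$$\sup|\log m_p-F|\le\delta\quad\Longrightarrow\quad|\Lambda(p)-\bar F|\le\delta+Cz\operatorname{Lip}F.\tag{$*$}$$

*Proof of (i).* Since $\mathbb Ee^{2t\xi}=\sinh(t)/t$, we may apply $(*)$ with $F=-2\theta s\sin^2\phi+L(s\cos2\phi)$. Here $\delta=Czs$, $\operatorname{Lip}F\le Cs$ and $\bar F=G(s)-\theta s$.

*Proof of (ii).* We first change coordinates so that $\bar A$ is a multiple of an orthogonal matrix. The quadratic form $z^{-1}\det[\bar Aw,w]$ equals $(1+O(z))|w|^2$, so it can be written as $|Sw|^2$ with $S=I+O(z)$. Replacing $w$ by $\bar Aw$ multiplies this form by $\det\bar A$. Hence $S\bar AS^{-1}=\rho R$, with $R$ orthogonal and $\rho^2=\det\bar A$.

Applying the formula for the determinant of a rank-one update to (2),
$$\det A=e^{-b}\big(1-z^4e^{b\alpha}\psi_b(\alpha)\chi_b(\alpha)\big)=e^{-b}\big(1-\alpha^3z^4/2+O(z^6)\big).$$
For $2\times2$ matrices, $\det\bar A=\mathbb E\det A-\mathbb E\det(A-\bar A)$. By (6), $\mathbb E\det(A-\bar A)=-z^4/12+O(z^5)$. It follows that
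$$\log\rho=-\frac b2-\frac{z^4}{48}+O(z^5).$$

Now $\tilde A=SAS^{-1}=\rho R(I+\Delta)$, where $\mathbb E\Delta=0$ and $\Delta=z^2\xi Z+O(z^3)$. Conjugation does not change $\Lambda$, and $\tilde A=I+zJ+O(z^2)$, so (7) and $(*)$ also apply to $\tilde A$. Write $|\tilde Ae|^2=\rho^2(1+Y)$ with $Y=2e\cdot\Delta e+|\Delta e|^2$. Then
$$|Y|\le Cz^2,\qquad\mathbb EY=\frac{z^4}{12}+O(z^5),\qquad\mathbb EY^2=\frac{z^4}3\cos^22\phi+O(z^5).$$
For $s\le1$, Taylor's formula gives
$$\log\mathbb E|\tilde Ae|^p=p\log\rho+\frac{z^4}{24}\big(p+p(p-2)\cos^22\phi\big)+O\big(p(p+1)z^4(z+s)\big).$$
The middle term has mean $p^2z^4/48$ and Lipschitz constant $O(p(p+1)z^4)$. Part (ii) follows from $(*)$. ∎

### 7.3 Proofs for Sections 3.1 and 3.2

*Proof of Theorem 2.* Part (a) follows from Lemmas 3 and 1(iii).

For (b), we may take $p$ finite, since $\beta_p=\beta_\infty$ for large $p$. Consider the mode $\lambda=M$, for which $b\le z^2\min\{1,pz^2\}/K$. By Lemma 2(ii) and the monotonicity of $\Lambda(p)/p$, it suffices to find $p'\le p$ with $\Lambda(p')>0$.

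*Small $z$.* Let $C$ and $z_0$ be the constants of Lemma 4 for $\Theta=1$. Choose $\delta\le1$ and $z_1\le z_0$ with $C(z_1+\delta)\le1/288$ and $2z_1^2\le\delta$. For $z\le z_1$, take $p'=\min\{p,\delta/z^2\}\ge2$. Lemma 4(ii) gives
$$\frac{\Lambda(p')}{p'}\ge\frac{p'z^4}{192}-\frac b2\ge\frac{\delta}{192}z^2\min\{1,pz^2\}-\frac b2,$$
which is positive once $K>96/\delta$.

*Large $z$.* Let $z\ge10$ and $K\ge100$. Then $\omega:=z^2\psi_b(1)\ge z^2/(1+b)\ge50$. From (2),
$$\operatorname{tr}A=1+e^{-b}-\omega+z^4\psi_b(1-\alpha)\chi_b(\alpha).$$
Concavity gives $\psi_b(t)\ge t\psi_b(1)$ on $[0,1]$, so $\operatorname{tr}\bar A\ge\omega^2/24-\omega>2$. Since $\mathbb E\|\Pi_n\|\ge\|\bar A^n\|$, we get $\Lambda(1)>0$.

*Intermediate $z$.* At $b=0$, with $k=1-\alpha^2z^2/2$,
$$A=\begin{pmatrix}1-(1-\alpha)z^2k&z-\alpha(1-\alpha)z^3\\-zk&1-\alpha z^2\end{pmatrix}.$$
Integrating over $\alpha$,
$$\mathbb E[A^\top A]-I=\begin{pmatrix}\frac{z^4}{12}+\frac{z^6}{60}+\frac{z^8}{420}&-\frac{z^7}{120}\\[2pt]-\frac{z^7}{120}&\frac{z^6}{30}\end{pmatrix}.$$
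This matrix is positive definite for every $z>0$, because $420\cdot30<120^2$. By compactness, there are $b_0,c>0$ such that $\mathbb E[A^\top A]\succeq(1+c)I$ for $z\in[z_1,10]$ and $b\le b_0$. So $\Lambda(2)>0$ once $K\ge100/b_0$. ∎

*Proof of Theorem 3.* The stated parameters satisfy $\beta\ge K\beta_p$, so $\nu_h\in\mathcal P_p$. Couple the chain synchronously with a stationary copy. As the target is Gaussian, the difference follows the noise-free recursion. Lemma 3 gives $\varrho\le e^{-r/20}$ with $r=K^{-1}\kappa^{-2/3}\min\{p,\kappa\}^{-1/3}$. This proves the upper bound.

For the lower bound, consider the mode $\lambda=m$, with $z_m=h\sqrt m$. Its mean evolves by $\bar A$, so $\varrho$ is at least the spectral radius $\rho$ of $\bar A$. We may assume $\rho<1$. We claim that
$$(1-\rho)^2\le3z_m^2,\qquad1-\rho\le6z_m^2/b.\tag{8}$$
Let $\omega=z_m^2\psi_b(1)\le\min\{z_m^2,z_m^2/b\}$. If $\omega>1$, the claim is trivial. If $\omega\le1$, then (2) gives
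$$0\le1-\bar A_{11}\le\omega,\qquad b\psi_b(1)\le1-\bar A_{22}\le2,\qquad|\bar A_{12}|,\ |\bar A_{21}|\le z_m\psi_b(1).$$
Thus $|\det(I-\bar A)|\le3\omega$ and $\operatorname{tr}(I-\bar A)\ge b\psi_b(1)$. Both eigenvalues of $I-\bar A$ have modulus at least $1-\rho$, and one has modulus at least $b\psi_b(1)/2$. Their product is at most $3\omega$ in modulus, which proves (8).

Now let $z=h\sqrt M$, so that $z_m^2=z^2/\kappa$. If $\nu_h\in\mathcal P_p$, Theorem 2(b) gives $b>z^2\min\{1,pz^2\}/K$. When $pz^2\ge1$, the second bound in (8) gives $1-\rho\le6K/\kappa$. Otherwise, multiplying the two bounds gives $(1-\rho)^3\le18K/(p\kappa^2)$. ∎

### 7.4 Proofs for Section 3.3

*Proof of Theorem 4.* The modes have parameters $z_i\le z$ and $\theta_i\ge\theta$. If $\theta_i\ge K$, apply Lemma 3 with $p=\infty$ to the potential $\lambda_ix^2/2$. It shows that $\|\Pi_n\|$ decays geometrically, uniformly over the midpoints. For the remaining modes we use Lemma 4 with $\Theta=K$. Its part (ii) gives $\Lambda(1/2)<0$ for small $z$. Lemma 2(i) then yields geometric ergodicity at every friction.

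(a) By Lemma 4(iii), the uniform geometric decay now holds for every mode. Unrolling (1) from $w_0=0$ gives $\|w_n\|_{L^p}\le C\sqrt p$ for all $n$ and all $p\ge1$. Hence $\nu_h$ is sub-Gaussian.

(b) Put $\theta_0=2/\pi-\varepsilon$ and $p_\pm=(1\pm\varepsilon)\bar p$. We first show that, for a single mode with $z\le z_0$ and $\theta\le\theta_0$,
$$\Lambda(p_-)<0<\Lambda(p_+).\tag{9}$$
Suppose $\theta\le\delta$, with $\delta$ small. Then $p_0:=1+24b/z^4=(1+O(\delta^2))\bar p$, and $s=O(z^2+\delta)$ at $p=p_\pm$. By Lemma 4(ii),
$$\frac{48\Lambda(p_\pm)}{p_\pm z^4}=p_\pm-p_0+O\big((p_\pm+1)(z+\delta)\big)=\bar p\,\big(\pm\varepsilon+O(z+\delta)\big).$$
This gives (9) for $\delta$ and $z_0$ small in terms of $\varepsilon$.

Suppose instead $\delta\le\theta\le\theta_0$. Then $s=(1\pm\varepsilon)(\sigma(\theta)+z^2/2)$ at $p=p_\pm$. For small $z$, the quantity $G(s)/s-\theta$ has sign $\pm$ and is bounded away from zero, uniformly in $\theta$ by compactness. Lemma 4(i) gives (9) again.

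Applying (9) to the top mode, Lemma 2(ii) yields $p_*\le p_+$. For the other inequality, we check that $\Lambda(p_-)<0$ for every mode.

- If $\theta_i\le\theta_0$, the value of $\bar p$ for that mode is at least its value for the top mode. So the claim follows from (9) and monotonicity.
- If $\theta_0<\theta_i<K$, then $s_i=p_-z_i^2/2\le(1-\varepsilon/2)\sigma(\theta_0)$ for small $z$. Thus $G(s_i)/s_i\le\theta_0-c_\varepsilon$ with $c_\varepsilon>0$, and Lemma 4(i) applies.
- The case $\theta_i\ge K$ was treated above.

Lemma 2(i) now gives $p_*\ge p_-$.

(c) By (9) and Lemma 2, $p_*$ is the positive root of $\Lambda$. The matrices $A$ and $A^{-1}$ are bounded, $0<\det A\le1$, and $B$ has a density and all moments. It remains to check the two semigroup conditions of Theorem A.

Suppose a finite union of lines is invariant. By continuity, the image of each of its lines under $A(\alpha)$ does not depend on $\alpha$. Each step turns a line by $z+O(z^2)$, so the union contains a direction $e$ with $|\sin2\phi|\ge1/2$. But (6) gives $\det[A(0)e,A(1)e]=-z^2\sin2\phi+O(z^3)\ne0$, a contradiction.

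Since $\Lambda(p_+)>0$, there are products $\Pi^{(j)}$ whose norms tend to infinity. Their determinants are at most one, so along a subsequence $\Pi^{(j)}/\|\Pi^{(j)}\|$ converges to a rank-one matrix $a\tilde a^\top$. No line is invariant, so $\tilde a\cdot Ea\ne0$ for $E=I$ or for some $E=A(\alpha)$. Then $|\operatorname{tr}(E\Pi^{(j)})|\to\infty$ while the determinant stays bounded. So $E\Pi^{(j)}$ has a simple dominant eigenvalue for large $j$.

Theorem A gives $t^{p_*}\mathbb P(|X|>t)\to\mu(|X|>1)$. If this limit were zero, $\mu$ would be carried by the line $\{X=0\}$, which would then be invariant. ∎

*Proof of Corollary 1.* If $2k<p_*$, Lemma 2(ii) gives $\Lambda(p)\le0$ for every mode and every $p\in(2k,p_*)$. Each $\Lambda$ is convex and negative just to the right of zero, so $\Lambda(2k)<0$. Lemmas 2(i) and 1(ii) prove (i). The almost sure limits in (ii) and (iii) follow from the ergodic theorem, applied in (iii) to truncations of $\varphi$.

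For the failure of tightness, split the chain using Lemma 1(i). Let $T_j$ be the regeneration times. Their i.i.d. increments have an exponential moment, and we denote their mean by $\bar T$. The sums $S_j$ of $\varphi$ over the successive blocks are i.i.d., with
$$\mathbb ES_j=\bar T\,\pi_h(\varphi),\qquad\mathbb ES_j^2\ge\bar T\,\pi_h(\varphi^2)=\infty.$$
Suppose $\sqrt n(\bar\varphi_n-\pi_h(\varphi))$ were tight. The partial sums of $\varphi$ are monotone, and $T_j=j\bar T+O_{\mathbb P}(\sqrt j)$. Comparing with the partial sums at times $j\bar T\pm R\sqrt j$, for large $R$, shows that $j^{-1/2}\sum_{i\le j}(S_i-\mathbb ES_i)$ is tight. For i.i.d. summands this forces a finite variance, a contradiction. ∎

*Proof of Proposition 1.* Center $\pi$ and consider the top mode, in which $X$ is standard normal under $\pi$. Set $u_0=(1,0)$ and $u_{j+1}=A(\alpha_{n-j})^\top u_j$. Then
$$X_n=u_n\cdot w_0+\sum_{j<n}u_j\cdot B_{n-j}.$$
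Given $w_0$ and the midpoints, the terms of the sum are independent centered Gaussians. By (RULMC), $B=\sqrt{2\beta}\int_0^h\big((0,1)^\top+O(z)\big)dW_t$. So if the angle $\phi_j$ of $u_j$ satisfies $|\sin\phi_j|\ge1/2$, the $j$-th term has variance at least $b|u_j|^2/4$. This happens for one of the last $\lceil2\pi/z\rceil$ indices.

The transpose $A^\top$ satisfies (6) with $-J$ in place of $J$, so (7) applies to the angles $\phi_j$. With probability $10^{-n}$, for every $j<n$ we have $|\xi_{n-j}|\ge2/5$, with the sign of $\cos2\phi_j$ (counting zero as positive). On this event,
$$\log|u_j|\ge jz^2\Big(\frac25\cdot\frac2\pi-\frac\theta2-Cz\Big)-Cz\ge\frac{jz^2}{20}-1 .$$
For $n$ as in the statement, the conditional variance of $X_n$ is then at least $2q/(q-1)$. Hence $\mathbb Ee^{aX_n^2}=\infty$ for $a=(q-1)/(4q)$. By Hölder's inequality, this expectation would be finite if the law of $x_n$ had a density in $L^q(\pi)$ with respect to $\pi$. ∎

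**Remark 3.** The variant of [ACZ25] replaces the weights $h\psi(h-\tau)$ and $he^{-\beta(h-\tau)}$ by $\chi(h)$ and $\psi(h)$, and uses independent midpoints in the two updates. Its matrix satisfies (6) with $Z=\operatorname{diag}(0,-1)$, where $\xi+1/2$ is the velocity midpoint and has full support in $[0,1]$. Its noise has the same form as above. The last proof therefore applies with $\cos2\phi$ replaced by $-\sin^2\phi$ and $2/\pi$ by $1/2$. The event used still has positive probability, and $\frac25\cdot\frac12-\frac18>\frac1{20}$. So Proposition 1 holds for that variant as well.
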